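# An Elementary Proof that the Clipped Linear Lottery Is Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Funders that award grants by lottery must decide how review scores translate into chances of winning. Goldberg, Fanti and Shah require this translation to be Lipschitz. They prove that, when $k$ of $n$ candidates are selected, the *Clipped Linear Lottery* has optimal worst-case regret up to a factor of $1-k/n$. Their analysis identifies the rule with a Euclidean projection and then solves a constrained quadratic program. We give a simpler proof that needs neither step. Smoothness follows from one comparison of intercepts, the regret bound from one scalar inequality, and the lower bound from changing one candidate's reviews. We recover every constant and both regimes of their theorem. The same proof improves the factor $1-k/n$ to at least $n/(n+2)$, whatever the acceptance rate.

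## 1 Introduction

Grant panels, program committees and admissions offices all turn imperfect scores into a fixed number of awards. A *partial lottery* does so at random, with chances that depend on the scores. Goldberg, Fanti and Shah (2026), henceforth GFS, observe that lotteries with hard tiers can react sharply to a tiny change in one review. They ask instead that the selection probabilities be *smooth*, meaning Lipschitz in the reviews.

Smoothness has a cost, since a smooth rule cannot always pick the best candidates. The main theorem of GFS nearly determines this cost, and it has three parts. The Clipped Linear Lottery is smooth, its regret obeys an explicit bound, and no equally smooth rule does much better.

This note makes three **contributions**.

1. **An analysis without optimization.** We bound the regret one candidate at a time, using $ab\le(a+b)^2/4$. This replaces the projection characterization, its variational inequality and the KKT computation. We also prove smoothness without estimating the effect of the moving intercept.

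2. **A lower bound from a single candidate.** One short argument covers the mean and all the general utilities treated by GFS. It compares review matrices that differ in one row.

3. **A vanishing optimality gap.** GFS name the factor $1-k/n$ as a limitation of their result. Our lower bound replaces it by $M/(M+1)$, where $M=\max\{k,n-k\}$. For $100$ awards among $200$ candidates, the factor rises from $1/2$ to $100/101$.

The whole proof is in Appendix A and uses no outside result.

## 2 Related Work

**Smooth Partial Lotteries.** The model and the theorem are due to GFS, whose proof is the only earlier one we know. Table 1 compares it with ours. The savings are in the first two parts. Their lower bound was already short, and ours has about the same length and a stronger conclusion. We borrow from it the use of instances with two utility levels and of identity (1) below.

| Part | GFS (Appendices A.1–A.3, D.1) | This note |
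|---|---|---|
| Smoothness | Insert a hybrid vector, bound the effect of the utilities, then bound the effect of the intercept by a common-sign argument | Order the intercepts and make one coordinatewise comparison |
| Regret | Cite the projection characterization, apply its variational inequality, then solve an $n$-variable quadratic program by KKT | Sum one scalar inequality |
| Lower bound | Raise the $k$ least likely candidates from a tie, giving the factor $1-k/n$ | Symmetrize and move one candidate, giving the factor $M/(M+1)$ |

*Table 1: Steps in the two proofs.*

**Clipped Linear Rules.** The rule predates its use in lotteries. It appears as sparsemax for $k=1$ (Martins and Astudillo, 2016), in Rankmax (Kong et al., 2020), and in individually fair cohort selection (Bairaktari et al., 2022). The usual estimate for quadratic smoothing (Nesterov, 2005) bounds its regret quickly, but loses a factor of $2$ against GFS. For $k=1$, Epasto et al. (2020) obtain tradeoffs between approximation and smoothness that are optimal up to constants.

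**Proof Techniques.** Deducing an $\ell_1$ bound from a one-sided comparison and a conserved total is a classical device of Crandall and Tartar (1980). Averaging a rule over relabelings is the standard invariance argument of minimax theory.

## 3 Problem Formulation

We work in the model of GFS.

**Randomized Selection Rule.** There are $n$ candidates with $m$ reviews each, recorded as the rows of $X\in[0,1]^{n\times m}$. There are $k$ awards. We assume $1\le k<n$, since otherwise there is nothing to decide. Write
$$\rho=k/n,\qquad V=k(1-k/n).$$

A rule draws a random set of $k$ candidates. Only its marginals matter here, so we identify it with a map $X\mapsto p(X)\in[0,1]^n$ satisfying $\sum_i p_i(X)=k$.

Every such vector is realized by systematic sampling (Madow, 1949). Partition $[0,k)$ into half-open intervals of lengths $p_i$, and draw $U$ uniformly from $[0,1)$. Then select the intervals containing $U,U+1,\dots,U+k-1$.

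**Smoothness.** Let $\|X\|_{1,1}=\sum_{i,j}|X_{ij}|$.

**Definition 1 (Smooth rule).** A rule is *$L$-smooth* if $\|p(X)-p(X')\|_1\le L\|X-X'\|_{1,1}$ for all $X,X'$.

When $p$ and $p'$ have the same sum, the positive and negative parts of $p-p'$ have equal mass. Hence
$$\max_{S\subseteq\{1,\dots,n\}}\ \sum_{i\in S}(p_i-p_i')=\tfrac12\|p-p'\|_1. \tag{1}$$

**Utility.** The reviews determine utilities $u(X)\in\mathbb R^n$. Let $q\in\{0,1\}^n$ be the indicator of $k$ candidates of highest utility, with ties broken arbitrarily. The regret at $X$ and the worst-case regret are
$$\operatorname{Reg}(p;X)=\sum_i\bigl(q_i-p_i(X)\bigr)u_i(X),\qquad R(p)=\sup_X\operatorname{Reg}(p;X).$$

**Conditions on the Utility Function.** The upper bound uses the first condition below and the lower bound uses the second. The constants $D$ and $c$ are positive.

**Definition 2 (Lipschitz utility).** The utility is *$D$-Lipschitz* if $\|u(X)-u(X')\|_1\le D\|X-X'\|_{1,1}$ for all $X,X'$.

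**Definition 3 (Lower Lipschitz utility).** The utility is *$c$-lower Lipschitz* if it applies one function $f:[0,1]^m\to[0,1]$ to each row, and for every $\delta\in(0,1]$ there are rows $x^+,x^-$ with
$$\|x^+-x^-\|_1=\delta/c,\qquad f(x^+)-f(x^-)\ge\delta.$$

Definition 3 is the condition in Appendix D.1 of GFS, with $\delta$ rescaled. The mean score has $D=c=1/m$, as the rows $(\delta,\dots,\delta)$ and $(0,\dots,0)$ show. The $j$-th largest score has $D=c=1$: let $x^+$ and $x^-$ equal $\delta$ in their first $j$ and $j-1$ entries respectively, and $0$ elsewhere. This covers the maximum, the minimum, and the median for odd $m$.

## 4 Optimality of the Clipped Linear Lottery

Section 4.1 analyzes the rule, and Section 4.2 compares it with all other smooth rules. Theorems 1–3 together contain the main theorem of GFS.

### 4.1 Clipped Linear Lottery

Let $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$. Given $L>0$ and a $D$-Lipschitz utility, the *Clipped Linear Lottery* is
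$$p^{\mathrm{lin}}_i(X)=\operatorname{clip}\bigl(\alpha u_i(X)+b\bigr),\qquad \alpha=\frac{L}{2D},$$
where the intercept $b=b(X)$ makes the probabilities sum to $k$. Such a $b$ exists because the sum moves continuously from $0$ to $n$ as $b$ increases.

#### 4.1.1 Smoothness

**Theorem 1 (Smoothness; GFS).** For every $D$-Lipschitz utility, $p^{\mathrm{lin}}$ is $L$-smooth.

By (1), we may measure a change in probabilities by its gains alone or by its losses alone. A rising intercept causes no losses, so we count losses and the intercept drops out. The proof is in Appendix A.1.

#### 4.1.2 Regret

**Theorem 2 (Regret; GFS).** For every $D$-Lipschitz utility,
$$R(p^{\mathrm{lin}})\le\frac{VD}{2L}=\frac{k(1-k/n)D}{2L}.$$
For the mean score, the bound is $k(1-k/n)/(2mL)$.

Regret is unchanged when a constant is added to all utilities. With the right constant, each clipped candidate contributes at most zero. Each remaining candidate contributes a product of two numbers whose sum is known. The proof is in Appendix A.2.

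### 4.2 Regret Lower Bound

Put $M=\max\{k,n-k\}$ and $\theta^*=M/(M+1)$.

**Theorem 3 (Lower bound).** Let the utility be $c$-lower Lipschitz, and let $p$ be an $L$-smooth rule with $L\ge0$. For every $\theta\in(0,\theta^*]$,
$$R(p)\ \ge\ \begin{cases}\dfrac{\theta\,Vc}{2L}, & L\ge\theta c,\\[2ex] V\Bigl(1-\dfrac{L}{2\theta c}\Bigr), & L<\theta c.\end{cases}$$

Consider $k$ strong and $n-k$ weak candidates, and demote one of the strong ones. Its probability can fall only so far, and it now ties with the weak candidates. Their probabilities barely move, because they share a limited total gain. So strong and weak candidates cannot have been far apart to begin with. The proof is in Appendix A.3.

Since $\frac{n-k}{n}\le\frac{n-k}{n-k+1}\le\theta^*$, we may take $\theta=1-k/n$. This gives exactly the general lower bound of GFS, and $c=1/m$ gives their bound for the mean.

**Corollary 4 (GFS).** Under the hypotheses of Theorem 3,
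$$R(p)\ \ge\ \begin{cases}\dfrac{k(1-k/n)^2\,c}{2L}, & L\ge c(1-k/n),\\[2ex] k\Bigl(1-\dfrac kn-\dfrac{L}{2c}\Bigr), & L<c(1-k/n).\end{cases}$$

When $c=D$, the first case is $1-k/n$ times the bound of Theorem 2, which is the near-optimality statement of GFS. Taking $\theta=\theta^*$ instead gives the factor $\theta^*$ for all $L\ge\theta^*D$. A short extra step in Appendix B removes this restriction on $L$. That step is not needed for the theorem of GFS.

**Proposition 5 (Near-optimality at every smoothness level).** Let the utility be $D$-Lipschitz and $D$-lower Lipschitz. For every $L>0$ and every $L$-smooth rule $p$,
$$R(p)\ \ge\ \theta^*R(p^{\mathrm{lin}})\ \ge\ \frac{n}{n+2}\,R(p^{\mathrm{lin}}).$$

## 5 Discussion

The guarantees of the Clipped Linear Lottery can be read directly from its formula and the fixed budget. For the mean and for order statistics, the rule is minimax optimal up to a factor of $1-O(1/n)$, uniformly in $k$ and $L$.

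**Limitations.** We treat only the near-optimality theorem. We do not revisit the experiments of GFS or their results on softmax and differential privacy.

**Future work.** Our bounds leave a relative gap of at most $1/(M+1)$. It would be interesting to determine the exact minimax regret for all $n$ and $k$.

## References

- K. Bairaktari, P. Langton, H. L. Nguyễn, N. Smedemark-Margulies and J. Ullman. Fair and useful cohort selection. arXiv:2009.02207, version of 2022.
- M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78:385–390, 1980.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- A. Goldberg, G. Fanti and N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.
- W. Kong, W. Krichene, N. Mayoraz, S. Rendle and L. Zhang. Rankmax: An adaptive projection alternative to the softmax function. *NeurIPS*, 2020.
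- W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20:333–354, 1949.
- A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103:127–152, 2005.

# Appendices

## A Proofs

### A.1 Smoothness (Theorem 1)

*Proof.* Let $u,b,p$ and $u',b',p'$ be the utilities, intercepts and probabilities at $X$ and $X'$, labeled so that $b\le b'$. As clip is nondecreasing and $1$-Lipschitz,
$$p_i\le\operatorname{clip}(\alpha u_i+b')\le p_i'+\alpha|u_i-u_i'|.$$
By (1), $\ \|p-p'\|_1\le2\alpha\|u-u'\|_1\le L\|X-X'\|_{1,1}$. ∎

The case $X=X'$ also shows that the probabilities do not depend on which valid intercept is chosen.

### A.2 Regret (Theorem 2)

*Proof.* Put $y_i=\alpha u_i+b$ and $p_i=\operatorname{clip}(y_i)$. For every $i$,
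$$(q_i-p_i)(y_i-\rho)\le\tfrac14(q_i-\rho)^2.$$
Indeed, if $y_i\in[0,1]$, the two factors on the left sum to $q_i-\rho$. Otherwise their product is at most $0$, since $y_i>1$ gives $q_i-p_i\le0<y_i-\rho$, and $y_i<0$ gives $y_i-\rho<0\le q_i-p_i$. Summing, and using $\sum_i(q_i-p_i)=0$,
$$\alpha\operatorname{Reg}(p^{\mathrm{lin}};X)=\sum_i(q_i-p_i)(y_i-\rho)\le\frac14\sum_i(q_i-\rho)^2=\frac V4.$$
Divide by $\alpha=L/(2D)$. ∎

### A.3 Regret Lower Bound (Theorem 3)

*Proof.* We may assume that identical rows receive equal probabilities. To arrange this, replace $p(X)$ by the average of $P^{-1}p(PX)$ over all permutation matrices $P$. The average is $L$-smooth, and its worst-case regret is no larger because $u(PX)=Pu(X)$.

Fix $\delta\in(0,1]$, take $x^\pm$ from Definition 3, and put $\varepsilon=L\delta/(2c)$. By (1), switching one row between $x^+$ and $x^-$ changes the total probability of any set of candidates by at most $\varepsilon$.

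Let $X$ have $k$ rows $x^+$, each selected with probability $h$, and $n-k$ rows $x^-$, each selected with probability $\ell$. Switch one $x^+$ to $x^-$, and let $t$ be the new common probability of the rows $x^-$. Then $h-t\le\varepsilon$ and $(n-k)(t-\ell)\le\varepsilon$, so
$$h-\ell\le\varepsilon+\frac{\varepsilon}{n-k}.$$
Switching one $x^-$ to $x^+$ instead, with new common probability $t'$ for the rows $x^+$, gives $t'-\ell\le\varepsilon$ and $k(h-t')\le\varepsilon$. Hence $h-\ell\le\varepsilon(1+1/M)\le\varepsilon/\theta$.

The budget $kh+(n-k)\ell=k$ rearranges to
$$k(1-h)=(n-k)\ell=V\bigl(1-(h-\ell)\bigr). \tag{2}$$
Each award to a row $x^-$ loses at least $\delta$, so
$$R(p)\ \ge\ \delta(n-k)\ell\ \ge\ V\delta\Bigl(1-\frac{L\delta}{2\theta c}\Bigr). \tag{3}$$
Take $\delta=\theta c/L$ if $L\ge\theta c$, and $\delta=1$ otherwise. ∎

## B Additional Theoretical Results

### B.1 Near-Optimality at Every Smoothness Level (Proposition 5)

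*Proof.* Fix $X$, and let $y_i,p_i,q_i$ refer to the Clipped Linear Lottery as in Appendix A.2. Let $T=\{i:q_i=1\}$.

If $y_i>1$ then $i\in T$, since otherwise $k+1$ candidates would have probability $1$. If $y_i<0$ then $i\notin T$, since otherwise at most $k-1$ candidates would have positive probability. Thus $q_i=p_i$ whenever $y_i\ne p_i$.

Let $h$ and $\ell$ be the averages of $p_i$ inside and outside $T$. They satisfy (2). By Cauchy–Schwarz on each of the two groups,
$$\alpha\operatorname{Reg}(p^{\mathrm{lin}};X)=\sum_i(q_i-p_i)p_i\le kh(1-h)-(n-k)\ell^2=V(h-\ell)\bigl(1-(h-\ell)\bigr).$$

Utilities lie in $[0,1]$, so $0\le p_i-p_j\le\alpha$ for $i\in T$ and $j\notin T$. Therefore $h-\ell=\alpha s$ for some $s\in[0,1]$, and
$$\operatorname{Reg}(p^{\mathrm{lin}};X)\le Vs(1-\alpha s).$$

If $s>0$, apply (3) with $c=D$, $\theta=\theta^*$ and $\delta=\theta^*s$. It shows that every $L$-smooth rule has worst-case regret at least
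$$\theta^*Vs(1-\alpha s)\ge\theta^*\operatorname{Reg}(p^{\mathrm{lin}};X).$$
For $s=0$ this conclusion is trivial. Take the supremum over $X$. Finally, $M\ge n/2$ gives $\theta^*\ge n/(n+2)$. ∎
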